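\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\overline{\sigma}}

\title{The Covariation Approach to Logarithmic G-Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We give a short proof of the theorem of Chen, Song, Wang and Yuan on the
log-optimal strategy in a market with one stock, driven by a G-Brownian motion with
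volatility bounds $0<\ls\le\us$. The excess drift of every portfolio is its
covariation with one fixed martingale. The theorem then follows from the nonnegativity
of a quadratic variation, with no backward equation, change of measure or pointwise
maximization. Optimality is proved among all square-integrable progressively
measurable strategies, which include the original class $M^2_{\tilde G}$. An
enlargement is needed: when $\ls<\us$, the stated strategy lies outside
$M^2_{\tilde G}$, although a constant strategy attains the same value. The proof also
covers the stochastic interest model when the two assets have different volatility
coefficients.

\vskip0.4cm
\noindent{\bf Keywords:} G-Expectation, G-Brownian Motion, Log-Utility, Quadratic
Covariation.\\
\noindent{\bf JEL Classification:} D81, G11
\end{abstract}

\maketitle

\section{Introduction}

An investor who knows the law of asset returns faces risk, and one who does not faces
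uncertainty. Gilboa and Schmeidler \cite{GS} describe the second investor as maximizing
the worst expected utility over a family of priors. When the volatility is unknown,
these priors may be mutually singular. Peng's G-expectation \cite{Pe19} provides a
stochastic calculus that treats them together.

In this framework, Chen, Song, Wang and Yuan \cite{CSWY} consider a stock with excess
return $(\mu-r)\dif t+\sigma\dif B_t+c\,\dif\qv{B}_t$. They work in the extended space
of \cite{HJPS}, which carries a second process $\tilde B$ with $\qv{B,\tilde B}_t=t$.
Given a process $\rho$ with $\dif\tilde B=\rho\,\dif B$, their main result
\cite[Theorem 4.2]{CSWY} states that
\begin{equation}\label{pistar}
\pi^*_t=\frac{(\mu-r)\rho_t+c}{\sigma^2}
\end{equation}
is optimal for log-utility. They derive a forward-backward system by the G-Girsanov
theorem, solve it by an auxiliary equation and G-martingale representation, and then
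verify a martingale condition for ratios of wealth processes.

Other methods are available. Matoussi, Possama\"i and Zhou \cite{MPZ} treat robust
log-utility by second order BSDEs. Neufeld and Nutz \cite{NN} obtain constant optimal
strategies from a minimax theorem. The closest work, and the simplest earlier argument
known to us, is that of Biagini, Meyer-Brandis, {\O}ksendal and Paczka
\cite[Section 5.3]{BMOP}. They already state \eqref{pistar}, with $1/v$ in place of
$\rho$, where $v=\dif\qv{B}/\dif t$. They point out that it can be checked by
$\omega$-wise maximization, and that it is not quasi-continuous. Written out for the
present theorem, that argument introduces $v$, expresses the expected utility under
each prior as a time integral, maximizes the integrand at each $(t,\omega)$, and
identifies $1/v$ with $\rho$.

Our proof of optimality replaces these four steps by one identity. Put
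\[
L=\frac{(\mu-r)\tilde B+cB}{\sigma},\qquad N=\int_0^\cdot\sigma\pi_s\,\dif B_s .
\]
Then the discounted wealth of the strategy $\pi$ satisfies
\[
\ln\bar X^\pi=\ln x_0+N+\tfrac12\qv{L}-\tfrac12\qv{L-N}.
\]
The term $N$ has no effect on the G-utility, and $\qv{L}$ does not depend on $\pi$.
The last term is nonpositive, and it vanishes at $\pi^*$ by the definition of $\rho$.
In particular, for the strategies of \cite{CSWY} the sharp upper bound on the utility
is obtained inside Peng's calculus, where $v$ is not an allowed integrand.

The underlying ideas are classical. Writing a drift as a covariation is the structure
condition of \cite{Sch}, and the comparison of wealth processes is that of the
num\'eraire portfolio \cite{Long,KK}. The stochastic exponential of $-L$ is, up to
discounting, the state price process of Hu and Ji \cite{HJ}, and it also appears in
\cite{CSWY}. Like the maximization in \cite{BMOP}, our argument comes down to a square.
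What it saves over that already short computation comes from completing the square in
the martingale $N$ instead of the number $\pi_t(\omega)$. A density is needed only to
show that the process $\rho$ in the statement exists.

Section 2 recalls the rules of calculus that we use. Section 3 formulates the problem
and gives a one-line sufficient condition. Section 4 proves the theorem and then
settles the separate question of whether $\pi^*$ is admissible in the sense of
\cite{CSWY}. Section 5 treats the stochastic interest model, and Section 6 concludes.

\section{Preliminaries}

Fix $T>0$ and $0<\ls\le\us<\infty$. Let $(B,\tilde B)$ be the canonical process on
$C_0([0,T];\mathbb R^2)$, with its natural filtration. Let $\mE^{\tilde G}$ be the
G-expectation generated by
\[
\tilde G(A)=\frac12\sup_{\ls^2\le v\le\us^2}
\operatorname{Tr}\left[A\begin{pmatrix}v&1\\1&v^{-1}\end{pmatrix}\right],
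\]
and put $\cE[\xi]=-\mE^{\tilde G}[-\xi]$. Peng's space $M^2_{\tilde G}$ is the
completion, under the norm
$\|\eta\|=(\mE^{\tilde G}[\int_0^T\eta_t^2\,\dif t])^{1/2}$, of the step processes
$\sum_i\xi_i\mathbf 1_{[t_i,t_{i+1})}$. Here the partition is deterministic, and
$\xi_i$ is a bounded Lipschitz function of finitely many values of the path up to
time $t_i$.

By an \emph{It\^o integral} we mean a process
$M=\int_0^\cdot a\,\dif B+\int_0^\cdot b\,\dif\tilde B$ with square-integrable
integrands. For integrands in $M^2_{\tilde G}$ the following rules are standard; see
\cite{Pe19,HJPS}.

\begin{itemize}
\item[(R1)] $\cE$ is monotone, and $\cE[\xi+\zeta]\ge\cE[\xi]+\cE[\zeta]$.
\item[(R2)] $\cE[M_T]=0$ for every It\^o integral $M$.
\item[(R3)] The covariation of It\^o integrals is symmetric and bilinear,
$\qv{M}:=\qv{M,M}\ge0$, and
\[
\qv{B,\tilde B}_t=t,\qquad
\Big\langle\int_0^\cdot a\,\dif Y,\,M\Big\rangle=\int_0^\cdot a\,\dif\qv{Y,M}
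\quad\text{for }Y\in\{B,\tilde B\}.
\]
\end{itemize}

As in \cite[Remark 2.9]{CSWY}, the process $\rho$ is specified by
\begin{equation}\label{rho}
\tilde B=\int_0^\cdot\rho_s\,\dif B_s .
\end{equation}
The proof of optimality uses only (R1)--(R3) and \eqref{rho}. However, \eqref{rho} has
no solution in $M^2_{\tilde G}$ when $\ls<\us$ (Proposition \ref{adm}). The rest of
this section describes a larger space in which it does.

\begin{theorem}[Denis, Hu and Peng {\cite[Section 3]{DHP}}]\label{rep}
Let $W$ be the first coordinate of a planar Brownian motion. For a process $\gamma$
with values in $[\ls,\us]$, progressively measurable in the planar Brownian filtration,
let $P^\gamma$ be the law of
$(\int_0^\cdot\gamma\,\dif W,\int_0^\cdot\gamma^{-1}\dif W)$. Let $\cP$ be the set of
these laws. Then $\mE^{\tilde G}[\xi]=\sup_{P\in\cP}E_P[\xi]$ for every $\xi$ in the
domain $L^1_{\tilde G}$ of $\mE^{\tilde G}$.
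\end{theorem}

Let $H^2\supset M^2_{\tilde G}$ be the space of progressively measurable $\eta$ with
\[
\|\eta\|^2=\sup_{P\in\cP}E_P\int_0^T\eta_t^2\,\dif t<\infty ,
\]
where processes at distance zero are identified. For integrands in $H^2$, integrals are
taken in the classical sense under each $P\in\cP$. Relations between them are understood
$P$-a.s.\ for every $P\in\cP$, and $\cE[\xi]$ means $\inf_{P\in\cP}E_P[\xi]$. We call
$\xi$ \emph{integrable} if $\sup_P E_P|\xi|<\infty$. On $M^2_{\tilde G}$ these
conventions agree with Peng's, by Theorem \ref{rep} and approximation by step processes.

The three rules persist on $H^2$. Rule (R1) holds for any infimum of expectations.
Rules (R2) and (R3) hold by classical It\^o calculus, since under each $P$ the processes
$B$ and $\tilde B$ are martingales with bounded volatilities whose product is $1$.

\begin{remark}[Existence of $\rho$]\label{exist}
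Let $Q_t$ be the upper limit of the sums of squared increments of
$\tilde B_{\cdot\wedge t}$ along the dyadic partitions of $[0,T]$, set to $0$ where it
is infinite. The $n$-th sum differs from $\qv{\tilde B}$ by a martingale with second
moment $O(2^{-n})$. By Doob's inequality and the Borel--Cantelli lemma,
$Q=\qv{\tilde B}$ under every $P\in\cP$. The process
\[
\rho_t=\ls^{-2}\wedge\limsup_{n\to\infty}\,n\big(Q_t-Q_{(t-1/n)^+}\big)^+
\]
is bounded and progressively measurable, so it lies in $H^2$. Evaluated along
$(\int\gamma\,\dif W,\int\gamma^{-1}\dif W)$, it equals $\gamma^{-2}$ almost everywhere,
by Lebesgue's differentiation theorem. Hence
$\rho\,\dif B=\gamma^{-1}\dif W=\dif\tilde B$. By the It\^o isometry, \eqref{rho} has
no other solution in $H^2$.
\end{remark}

\section{Formulation of the G-Utility Maximization Problem}

We take the market of \cite{CSWY}. The bond and the stock follow
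\[
\dif R_t=rR_t\,\dif t,\qquad
\dif S_t=S_t\big(\mu\,\dif t+\sigma\,\dif B_t+c\,\dif\qv{B}_t\big),
\qquad R_0=S_0=1,
\]
with constants $\mu>r>0$, $\sigma>0$ and $c>0$. The investor starts with $x_0>0$ and
holds the fraction $\pi_t$ of wealth in the stock.

\begin{definition}
The set of admissible strategies is $\Pi=H^2$. It contains the set
$\Pi_0=M^2_{\tilde G}$ used in \cite{CSWY}.
\end{definition}

The discounted wealth solves
$\dif\bar X^\pi_t=\pi_t\bar X^\pi_t((\mu-r)\dif t+\sigma\dif B_t+c\,\dif\qv{B}_t)$
with $\bar X^\pi_0=x_0$. By It\^o's formula,
\begin{equation}\label{wealth}
\ln\frac{\bar X^\pi_t}{x_0}
=\int_0^t\sigma\pi_s\,\dif B_s
+\int_0^t\pi_s\big((\mu-r)\dif s+c\,\dif\qv{B}_s\big)
-\frac12\int_0^t\sigma^2\pi_s^2\,\dif\qv{B}_s .
\end{equation}
Every term is integrable, because $\|\pi\|<\infty$ and $\dif\qv{B}_t\le\us^2\dif t$.
The problem is to maximize the G-utility
\[
J(\pi)=\cE\big[\ln\bar X^\pi_T\big],\qquad \pi\in\Pi .
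\]
The following condition suffices to compare two utilities.

\begin{proposition}\label{suff}
If $\xi$ and $\xi^*$ are integrable and $\xi^*-\xi\ge M_T$ for some It\^o integral $M$,
then $\cE[\xi^*]\ge\cE[\xi]$.
\end{proposition}

\begin{proof}
By (R1) and (R2), $\cE[\xi^*]\ge\cE[\xi+M_T]\ge\cE[\xi]+\cE[M_T]=\cE[\xi]$.
\end{proof}

\section{The Explicit Solution for Log-Utility}

Set
\[
L=\frac{(\mu-r)\tilde B+cB}{\sigma},\qquad
X^*=x_0\exp\Big(L+\frac12\qv{L}\Big).
\]

\begin{theorem}\label{main}
The strategy $\pi^*=((\mu-r)\rho+c)/\sigma^2\in\Pi$ has discounted wealth $X^*$ and is
optimal. That is, $J(\pi)\le J(\pi^*)$ for every $\pi\in\Pi$, and in particular for
every $\pi\in\Pi_0$.
\end{theorem}

\begin{proof}
Let $\pi\in\Pi$ and $N=\int_0^\cdot\sigma\pi\,\dif B$. By (R3), the middle integral in
\eqref{wealth} is $\qv{N,L}_t$, so
\begin{equation}\label{form}
\ln\bar X^\pi=\ln x_0+N+\qv{N,L}-\tfrac12\qv{N}.
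\end{equation}
Subtracting this from $\ln X^*=\ln x_0+L+\frac12\qv{L}$ gives
\begin{equation}\label{key}
\ln X^*-\ln\bar X^\pi=(L-N)+\tfrac12\qv{L-N}\ \ge\ L-N .
\end{equation}
Hence $J(\pi)\le\cE[\ln X^*_T]$ by Proposition \ref{suff}. For $\pi=\pi^*$, equation
\eqref{rho} gives $N=L$, and then \eqref{key} gives $\bar X^{\pi^*}=X^*$.
\end{proof}

For $\pi\in\Pi_0$, all integrands in the proof of $J(\pi)\le\cE[\ln X^*_T]$ lie in
Peng's spaces, so this bound needs neither $\rho$ nor the priors $\cP$. On the other
hand, taking $E_P$ in \eqref{key} gives
\[
E_P\big[\ln\bar X^{\pi^*}_T\big]-E_P\big[\ln\bar X^\pi_T\big]
=\frac{\sigma^2}{2}E_P\int_0^T(\pi_t-\pi^*_t)^2\,\dif\qv{B}_t,\qquad P\in\cP .
\]
Thus $\pi^*$ is optimal under each prior separately, as observed in \cite{BMOP}.

In \cite{CSWY} the process $\rho$, and with it $\pi^*$, is taken to lie in
$M^2_{\tilde G}$. The next result, which is not needed for Theorem \ref{main}, corrects
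this point. It also shows that passing from $\Pi_0$ to $\Pi$ leaves the maximum
unchanged. Part (1) is an elementary instance of a phenomenon found by Song
\cite{Song}, and part (2) is a saddle point argument of the kind used in \cite{NN}.

\begin{proposition}\label{adm}
{\rm(1)} The processes $\rho$ and $\pi^*$ belong to $M^2_{\tilde G}$ if $\ls=\us$, and
neither does if $\ls<\us$.

{\rm(2)} Let $\hat v$ be the point of $[\ls^2,\us^2]$ nearest to $(\mu-r)/c$. The
constant strategy $\hat\pi=(\mu-r+c\hat v)/(\sigma^2\hat v)$ satisfies
\[
\max_{\pi\in\Pi_0}J(\pi)=J(\hat\pi)=J(\pi^*)
=\ln x_0+\frac{(\mu-r+c\hat v)^2}{2\sigma^2\hat v}\,T .
\]
\end{proposition}

\begin{proof}
(1) Since $\mu\ne r$, it is enough to consider $\rho$. If $\ls=\us$, it is the constant
$\ls^{-2}$. Otherwise, let $\eta$ be any step process. Choose the deterministic
$\gamma$ that equals $\ls$ on the first half of each interval of its partition and
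$\us$ on the second half. Under $P^\gamma$, the process $\rho$ equals $\ls^{-2}$ and
$\us^{-2}$ almost everywhere on the two halves, while $\eta$ takes a single value on
both. The inequality $(a-x)^2+(b-x)^2\ge\frac12(a-b)^2$ yields
\[
\|\rho-\eta\|^2\ge\frac T4\big(\ls^{-2}-\us^{-2}\big)^2>0 .
\]
This bound does not depend on $\eta$, so $\rho\notin M^2_{\tilde G}$.

(2) By \eqref{wealth}, for every $P\in\cP$,
\[
E_P\big[\ln\bar X^{\hat\pi}_T\big]
=\ln x_0+\hat\pi(\mu-r)T+\kappa\,E_P\qv{B}_T,\qquad
\kappa=\frac{\hat\pi}{2}\Big(c-\frac{\mu-r}{\hat v}\Big).
\]
Here $\hat\pi>0$. By the choice of $\hat v$, we have $\hat v=\ls^2$ if $\kappa>0$, and
$\hat v=\us^2$ if $\kappa<0$. Since $\ls^2T\le\qv{B}_T\le\us^2T$, the expectation is
therefore smallest under the prior $\hat P$ given by $\gamma\equiv\sqrt{\hat v}$. Under
$\hat P$ we have $\pi^*=\hat\pi$ almost everywhere, so
\[
J(\hat\pi)=E_{\hat P}\big[\ln\bar X^{\hat\pi}_T\big]
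=E_{\hat P}\big[\ln\bar X^{\pi^*}_T\big]\ge J(\pi^*).
\]
Theorem \ref{main} and $\hat\pi\in\Pi_0$ now give the first two equalities. The third
follows on substituting $E_{\hat P}\qv{B}_T=\hat vT$.
\end{proof}

These results have a simple economic reading. With $v_t=1/\rho_t$, the fraction
$\pi^*_t$ is the current excess drift $\mu-r+cv_t$ divided by the current variance
$\sigma^2v_t$. An investor who tracks realized volatility is therefore optimal under
every prior. One who holds the fixed fraction $\hat\pi$ gives this up, but secures the
same worst-case utility.

The proof of Theorem \ref{main} also gives the time-varying version
\cite[Corollary 4.3(1)]{CSWY}.

\begin{corollary}
Let $\mu_t$, $c_t$ and $\sigma_t$ be bounded and progressively measurable, with
$\sigma_t\ge\varepsilon>0$. Then $\pi^*_t=((\mu_t-r)\rho_t+c_t)/\sigma_t^2$ maximizes
$J$ over $\Pi$.
\end{corollary}

\begin{proof}
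Take
$L=\int_0^\cdot\sigma_s^{-1}(\mu_s-r)\,\dif\tilde B_s
+\int_0^\cdot\sigma_s^{-1}c_s\,\dif B_s$
and $N=\int_0^\cdot\sigma_s\pi_s\,\dif B_s$. Then \eqref{form} and \eqref{key} hold by
(R3), and $N=L$ at $\pi=\pi^*$ by \eqref{rho}. Apply Proposition \ref{suff}.
\end{proof}

\section{Extension to the Stochastic Interest Model}

Following \cite[Section 5]{CSWY}, let the bond satisfy
$\dif\tilde R_t=\tilde R_t(r\,\dif t+\sigma_r\,\dif B_t)$ with $\tilde R_0=1$. Assume
that $\delta:=\sigma-\sigma_r\neq0$. The wealth starts at $x_0$ and follows
\[
\frac{\dif\tilde X^\pi_t}{\tilde X^\pi_t}
=r\,\dif t+\sigma_r\,\dif B_t
+\pi_t\big((\mu-r)\dif t+\delta\,\dif B_t+c\,\dif\qv{B}_t\big).
\]

\medskip
\noindent{\bf STEP 1: Writing the drift as a covariation}
\medskip

Put
\[
N=\int_0^\cdot\delta\pi_s\,\dif B_s,\qquad
L=\frac{(\mu-r)\tilde B+cB}{\delta}-\sigma_rB .
\]
By (R3), $\int_0^t\pi_s((\mu-r)\dif s+c\,\dif\qv{B}_s)=\qv{N,L+\sigma_rB}_t$. It\^o's
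formula therefore gives
\begin{align*}
\ln\tilde X^\pi_t
&=\ln x_0+rt+\sigma_rB_t+N_t+\qv{N,L+\sigma_rB}_t-\tfrac12\qv{N+\sigma_rB}_t\\
&=\ln(x_0\tilde R_t)+N_t+\qv{N,L}_t-\tfrac12\qv{N}_t .
\end{align*}

\medskip
\noindent{\bf STEP 2: Completing the square}
\medskip

By \eqref{rho}, we have $N=L$ for the bounded strategy
\begin{equation}\label{sop}
\pi^*_t=\frac{1}{\sigma-\sigma_r}
\left(\frac{(\mu-r)\rho_t+c}{\sigma-\sigma_r}-\sigma_r\right).
\end{equation}
For any $\pi\in\Pi$, the term $\ln(x_0\tilde R)$ cancels on subtraction, and
\[
\ln\tilde X^{\pi^*}-\ln\tilde X^\pi=(L-N)+\tfrac12\qv{L-N}\ge L-N .
\]
Proposition \ref{suff} now gives the counterpart of \cite[Theorem 5.2]{CSWY}.

\begin{theorem}
If $\sigma\ne\sigma_r$, the strategy \eqref{sop} maximizes $\cE[\ln\tilde X^\pi_T]$
over $\Pi$.
\end{theorem}

\section{Conclusion}

The relation $\qv{B,\tilde B}_t=t$ turns both drift terms of the excess return into a
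single covariation. The log-wealth of any strategy then falls short of that of $\pi^*$
by an It\^o integral plus half its quadratic variation, which proves optimality. The
argument is specific to the logarithm, because it needs the It\^o integral to enter the
utility additively.

\end{document}
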